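\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\renewcommand{\emptyset}{\varnothing}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathrm{in}}

\title{One Curing Order for All Network Design Budgets\\ in SIS Epidemic Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A susceptible-infected-susceptible (SIS) epidemic can be cured node by node if the curing budget sufficiently exceeds the width of the curing order, that is, the largest cut met along the way. Restricting contacts lowers the width, at a cost equal to the edge weight removed. Yi, Shan, Wang, Par\'e, and Johansson optimized the restrictions for a fixed order and left the joint choice of order and restrictions open.

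We show that the two choices can be separated. For every $\eps>0$, every weighted network, and every initial infected set, there is a single order with the following property. Whatever width any order attains at any cost, this order attains $1+\eps$ times that width at $C_\eps$ times that cost, where $C_\eps$ depends only on $\eps$. The statement is false for $\eps=0$, and all orders of minimum width can be polynomially far from optimal. For fixed $\eps$, any $\beta$-approximation for the minimum width yields such an order in randomized polynomial time, with width factor $(1+\eps)\beta$ and a logarithmic cost factor. Some loss in cost is unavoidable for efficient algorithms: under an exact design budget, the least attainable width is NP-hard to approximate within $n^{1-\eta}$ for every $\eta>0$.
\end{abstract}

\section{Introduction}

The response to an epidemic usually combines treatment with restrictions on contacts. Each measure changes the best use of the other, and the resources available for them are often uncertain when priorities are set. One would therefore like to know whether the order of treatment must be planned together with the restrictions.

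We consider this question for the Markov SIS model on a weighted graph~\citep{GMT05}. The CURE policy of \citet{DOT14} treats infected nodes in a chosen order. The curing budget it needs is governed by the \emph{width} of the order, the largest cut between infected and healthy nodes along it. The least width is the \emph{impedance} of the infected set, which equals the cutwidth of the graph when all nodes are infected. Priority orders of small width were also studied by \citet{SKV14}, and lower bounds for general policies by \citet{DOT17}.

\citet{YSWPJ22} gave an $O(\log^2k)$-approximation for the impedance of $k$ infected nodes. For insufficient curing budgets, they proposed to lower edge weights until the width falls below a threshold. With the order fixed this is a linear program, which they apply to an order computed for the unmodified network. They posed network design without a fixed order as an open problem.

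When no weight may be removed, that problem is essentially cutwidth. Here the approximation ratio was improved from $O(\log^2n)$ \citep{LR99} to $\log^{1+o(1)}n$ by \citet{BKS24} and to $O(\log n)$ by \citet{Ana26}. Edge deletion has been studied for one width threshold at a time. \citet{BRU17} reach treewidth $O(b\log b)$ by deleting $O(\log n\log\log n)$ times as many edges as treewidth $b$ requires. For unweighted graphs and a constant width threshold, constant-factor approximations are given by \citet{GPRTW21} and, for bounded degree, by \citet{GLLMW19}.

Solutions that are good for all values of a parameter are known in other settings. Examples are single-sink buy-at-bulk trees~\citep{GP12}, cache-oblivious algorithms~\citep{FLPR99}, and schedules for streaming pipelines~\citep{AF14}. The last of these uses a constant factor more memory than its competitor. The corresponding resource here is the curing budget, and we seek to avoid such a factor.

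\subsection{Contributions}

Fix a network and an initial infected set of $k$ nodes. Let $\OPT(b)$ be the least edge weight whose removal allows some order to have width at most $b$.

Our main result (Theorem~\ref{thm:main}) is that one order, chosen without knowledge of $b$, reaches width $(1+\eps)b$ at cost $C_\eps\OPT(b)$ for every $b$. The constant depends only on $\eps$, although our bound on it is exponential in a power of $1/\eps$. The slack is necessary (Theorem~\ref{thm:grid}). On a grid, every order of exactly minimum width pays $\Omega(\sqrt k)$ times the optimal cost at some threshold.

We then give an efficient version (Theorem~\ref{thm:alg}). For fixed $\eps$, any $\beta$-approximation for impedance yields, in randomized polynomial time, one order that reaches width $(1+\eps)\beta b$ at cost $O(\log k)\OPT(b)$ for every $b$. So once a logarithmic factor in cost is allowed, the width in the joint problem can be approximated as well as impedance itself. If the design budget must be respected, or may be exceeded only by a small constant factor, then approximating the width within $n^{1-\eta}$ is NP-hard (Theorem~\ref{thm:hard}). These two results answer the open problem of \citet{YSWPJ22}.

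As in that paper, all comparisons are in terms of width. Corollary~\ref{cor:sis} turns them into a bound on the extinction time, but we do not claim optimality among all adaptive policies for the stochastic process.

\subsection{Outline}

Section~\ref{sec:pre} gives the notation and the model, and Section~\ref{sec:form} states the joint problem. Section~\ref{sec:order} constructs the order that serves all budgets. Section~\ref{sec:design} presents the algorithm and the hardness result, whose proof is in Appendix~\ref{app:hard}. Section~\ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:pre}

\subsection{Concepts and Notations}

Let $G=(V,E,w)$ be an undirected graph with $n\ge2$ nodes and weights in $(0,1]$. Its smallest weight is $w_{\min}$ and its largest weighted degree is $d_{\max}$. For $F\subseteq E$, we write $w(F)$ for the weight of $F$ and $G-F$ for the graph without $F$. For disjoint node sets, $w(X,Y)$ is the weight of the edges between them. A \emph{bag} is a set $X\subseteq V$, and its cut is $c(X)=w(X,V\setminus X)$. The initial infected bag is $A$, and $k=|A|$. In statements about running time, the weights are rational and the parameters $\eps,\eta$ are fixed.

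A \emph{prefix} of a linear order is an initial segment, possibly empty. An \emph{interval} is a set of consecutive elements.

\begin{definition}
The \emph{width} $z_G(\sigma)$ of an order $\sigma$ of $A$ is the maximum of $c(A\setminus S)$ over the prefixes $S$ of $\sigma$. The \emph{impedance} of $A$ is $\delta(A)=\min_\sigma z_G(\sigma)$. The \emph{inner width} of $\sigma$ on $X\subseteq A$ is the maximum of $w(X\cap S,X\setminus S)$ over the prefixes $S$.
\end{definition}

The bags $A\setminus S$ form a monotone crusade in the terminology of \citet{DOT14}. The inner width is monotone in $X$ and is at most the width. We often use the following observation.

\begin{lemma}\label{lem:split}
Let $L>0$. A sequence of items with nonnegative masses of total $M$ can be split into at most $1+2M/L$ consecutive groups, each of which is a single item or has mass at most $L$.
\end{lemma}

\begin{proof}
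Form maximal groups from left to right. Any two consecutive groups have total mass greater than $L$.
\end{proof}

\subsection{Epidemic Model}

The infected set $I(t)$ is a continuous-time process with $I(0)=A$. A healthy node $v$ becomes infected at rate $w(\{v\},I(t))$. A controller who observes the process assigns curing rates to the infected nodes, with sum at most the \emph{curing budget} $r$. Cured nodes can be infected again.

\section{Problem Formulations}\label{sec:form}

A \emph{design} is a vector $\Delta$ with $0\le\Delta_e\le w_e$. It costs $\sum_e\Delta_e$ and produces the graph $G'$ with weights $w-\Delta$. For an order $\sigma$ of $A$ and a threshold $b\ge0$, let
\[
D(\sigma,b)=\min\Big\{\sum_{e\in E}\Delta_e:\ 0\le\Delta\le w,\ z_{G'}(\sigma)\le b\Big\}.
\]
This is the linear program in Problem~3 of \citet{YSWPJ22}. We let the order vary as well.

\begin{problem}\label{prob:joint}
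Given $G$, $A$, and $b$, find an order and a design that attain $\OPT(b)=\min_\sigma D(\sigma,b)$.
\end{problem}

Thus $\OPT(b)$ is the least cost of bringing the impedance of $A$ down to $b$. Using several designs at different stages of an order does not help if their costs add up, since their edgewise maximum is a single design.

Our constructions delete whole edges. A \emph{plan} is a pair $(\sigma,F)$ of an order of $A$ and a set of edges. Its cost is $w(F)$ and its width is $z_{G-F}(\sigma)$.

\section{Curing Orders for All Budgets}\label{sec:order}

In this section we prove the main theorem, show that it fails without slack, and apply it to the SIS process.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1]$ there is a constant $C_\eps=\exp(O(\eps^{-2}\log(2/\eps)))$ with the following property. For every graph $G$ and bag $A$, there is an order $\pi$ of $A$ such that
\[
D\big(\pi,(1+\eps)b\big)\le C_\eps\,\OPT(b)\qquad\text{for all }b\ge0 .
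\]
\end{theorem}

The proof merges good plans one at a time, from large widths to small ones. A natural way to merge two orders is to cut the first into intervals and sort each interval by the second. This multiplies the width by a constant, because the cuts at both ends of an interval and the cut of the second order can all be present at once. The main work is to remove this factor. We send a flow along the first order and divide the nodes into a bounded number of boxes, in each of which almost all the flow travels in one direction of the second order. In such a box, the second order or its reverse already pays for the two end cuts.

\subsection{Reconciling Two Orders}\label{sec:two}

In this subsection we work in a weighted graph on $X\cup\{s,t\}$, with parallel edges allowed. The node $s$ stands for the nodes that are already healthy, and $t$ for those to be cured after $X$. For $S\subseteq X$, let
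\[
h(S)=w\big(S\cup\{s\},\,(X\setminus S)\cup\{t\}\big).
\]
The function $h$ is submodular. For an order $\sigma$ of $X$, let $z(\sigma)$ be the maximum of $h$ over its prefixes. Inner widths are defined as before and ignore the edges at $s$ and $t$.

\begin{lemma}\label{lem:key}
Let $\eta\in(0,1/2]$, $a>0$, and $0\le b\le a$. Let $\sigma$ and $\tau$ be orders of $X$ such that $z(\sigma)\le a$ and $\tau$ has inner width at most $b$ on $X$. In polynomial time one can find an order $\pi$ of $X$ with
\[
z(\pi)\le z(\sigma)+11\eta a,
\]
and a partition of $\pi$ into at most $K=\eta^{-O(1/\eta)}$ intervals, on each of which $\pi$ has inner width at most $b$.
\end{lemma}

Put $\xi=\eta a$. We need two auxiliary facts. The first is a weighted, approximate form of the linked orderings of \citet{GPRTW19}, with the same uncrossing proof.

\begin{lemma}\label{lem:link}
An order of $X$ with $z\le a$ can be changed in polynomial time, without increasing $z$, into one with the following property.
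\begin{itemize}
\item[\rm(L)] Let $S\subseteq T$ be prefixes and $m$ an integer. If $h\ge m\xi$ on all prefixes from $S$ to $T$ inclusive, then $h(U)\ge m\xi$ for every set $U$ with $S\subseteq U\subseteq T$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that (L) fails for $S,T,m$, which can be tested by minimum cut computations. Let $U$ minimize $h$ among the sets between $S$ and $T$. Move $U$ to the front, keeping the relative order within $U$ and within $X\setminus U$.

Let $S_v$ be the old prefix ending at $v$. The new prefix ending at $v$ is $S_v\cap U$ if $v\in U$, and $S_v\cup U$ otherwise. It equals $S_v$ unless $v\in T\setminus S$. For such $v$, both sets lie between $S$ and $T$, and
$h(S_v\cap U)+h(S_v\cup U)\le h(S_v)+h(U)$.
By the choice of $U$, each term on the left is at most $h(S_v)$. Moreover $U\ne S$, so the last node $v$ of $U$ lies in $T\setminus S$. Its new prefix is $U$, and $h(U)<m\xi\le h(S_v)$. Hence the integer $\sum_v\lfloor h(S_v)/\xi\rfloor\le|X|/\eta$ decreases. We repeat until (L) holds.
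\end{proof}

For the second fact, view a set $Y$ with two orders as a set of points in the plane, with $\sigma$ running from west to east and $\tau$ from south to north. Let $Z$ be an interval of $\sigma$ and $R$ an interval of $\tau$. A node of $Y$ is \emph{west} or \emph{east} if it comes before or after $Z$ in $\sigma$. It is \emph{south} or \emph{north} if it comes before or after $R$ in $\tau$. With respect to $(Z,R)$, a set $P\subseteq Y$ is \emph{rising} if it contains a southwest node and a northeast node. It is \emph{falling} if it contains a northwest node and a southeast node. It may be both or neither. The next lemma is in the spirit of the piercing theorem of \citet{GL70} for pairs of intervals.

\begin{lemma}\label{lem:marks}
For any $P,P'\subseteq Y$ one can find in polynomial time a set $M(P,P')$ of at most eight nodes such that the following holds for all $(Z,R)$. If both $P$ and $P'$ meet $Z\cap R$, $P$ is not rising, and $P'$ is not falling, then $M(P,P')$ meets $Z\cup R$.
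\end{lemma}

\begin{proof}
The set $P$ avoids the southwest or the northeast, and $P'$ avoids the northwest or the southeast. These four cases are carried into each other by reversing both orders and by exchanging the two orders. So it suffices to mark two nodes for the case in which $P$ avoids the southwest and $P'$ avoids the northwest.

Let $v$ be the first node in $\sigma$ such that the prefix ending at $v$ contains some $p\in P$ and $p'\in P'$ with $p\le_\tau p'$. If there is no such node, regard $v$ as lying east of all of $Y$. Let $u$ be the $\tau$-first node among the nodes of $P$ that precede $v$ in $\sigma$. Mark $u$ and $v$, when they exist. They do not depend on $(Z,R)$.

If $v\in Z$, we are done. If $v$ is west, then so are the nodes $p,p'$ in its definition. Hence $p$ is not south and $p'$ is not north, and $p\le_\tau p'$ puts both in $R$. One of them is $v$, by the minimality of $v$. If $v$ is east, take $p\in P$ and $p'\in P'$ in $Z\cap R$. Both precede $v$, so $u$ exists and $p'<_\tau u\le_\tau p$. Thus $u\in R$.
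\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
By Lemma~\ref{lem:link} we may assume that $\sigma$ satisfies (L). We will reorder nodes only within disjoint intervals of $\sigma$, so the changes do not interact.

\medskip\noindent\emph{Step 1: the recursion.}
For prefixes $S\subseteq T$, call $T\setminus S$ an \emph{$m$-stretch} if $h\ge m\xi$ on all prefixes from $S$ to $T$. The set $X$ is a $0$-stretch, and there is no $m$-stretch with $m>1/\eta$. Fix an $m$-stretch and put $f=m\xi\le a$. Call one of its prefixes a \emph{valley} if $h<f+\xi$ there. A \emph{gap} is an interval $T'\setminus S'$ of the stretch with no valley strictly between the prefixes $S'$ and $T'$. Removing the first and last node of a gap leaves an $(m+1)$-stretch or nothing.

We will split the stretch into $O(\eta^{-3})$ gaps and $O(\eta^{-3})$ further intervals, called columns. The first and last node of each gap become singleton intervals, and the rest of the gap is treated recursively. Each column will be rearranged into $O(\eta^{-2})$ intervals of inner width at most $b$, with $h\le z(\sigma)+11\xi$ throughout. The recursion has depth at most $1+1/\eta$, so this proves the lemma.

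If there are fewer than two valleys, the stretch consists of at most two gaps. Otherwise let $S^-$ and $S^+$ be the first and last valley, and let $Y=S^+\setminus S^-$. The part of the stretch outside $Y$ consists of at most two gaps.

\medskip\noindent\emph{Step 2: rows and columns.}
Contract $S^-\cup\{s\}$ to a source and $(X\setminus S^+)\cup\{t\}$ to a sink. By (L) and the max-flow min-cut theorem, there is a flow of value $f$ between them, with the weights as capacities. Decompose it into polynomially many simple paths $P$ with weights $f_P$. We apply Lemma~\ref{lem:marks} to the sets of nodes that the paths visit in $Y$, with $\sigma$ and $\tau$ restricted to $Y$. Define
\[
\nu(v)=\sum_{(P,P'):\ v\in M(P,P')}f_Pf_{P'},
\]
where the sum is over ordered pairs, including those with $P=P'$. Then $\nu(Y)\le8a^2$.

By Lemma~\ref{lem:split}, split $Y$ along $\tau$ into $O(\eta^{-2})$ \emph{rows}, each of which is a single node or has $\nu$-mass at most $\xi^2/2$. Let $\kappa(v)$ be the weight of the edges from $v\in Y$ to other rows. Each such edge crosses a cut of $\tau$ between two consecutive rows, so $\kappa(Y)=O(b\eta^{-2})$.

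The valleys divide $Y$ into a sequence of gaps. Apply Lemma~\ref{lem:split} to this sequence, with mass $\kappa/\xi+2\nu/\xi^2$ and $L=1$. This gives $O(\eta^{-3})$ groups. The groups that consist of a single gap are handled by the recursion. Every other group is a \emph{column} $Z=T\setminus S$, where $S$ and $T$ are valleys and
\[
\kappa(Z)\le\xi,\qquad \nu(Z)\le\xi^2/2 .
\]

\medskip\noindent\emph{Step 3: curing a column box by box.}
Fix a column $Z=T\setminus S$. Let the \emph{boxes} $Z_1,\dots,Z_q$ be its nonempty intersections with the rows. We will cure them one after another. Write $O^-=S\cup\{s\}$ and $O^+=(X\setminus T)\cup\{t\}$. For $U\subseteq Z_j$, let
\[
g_j(U)=w(O^-,Z_j\setminus U)+w(U,Z_j\setminus U)+w(U,O^+).
\]
The edges between different boxes weigh at most $\xi$ in total. Hence, for all $U\subseteq Z$,
\begin{equation}\label{eq:decomp}
0\le h(S\cup U)-w(O^-,O^+)-\sum_jg_j(U\cap Z_j)\le\xi .
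\end{equation}
Let $g_j^*$ be the minimum of $g_j$ over the subsets of $Z_j$, and put $g^*=w(O^-,O^+)+\sum_jg_j^*$. Applying (L) and \eqref{eq:decomp} to a union of minimizers gives $g^*\ge f-\xi$. Since $h(S),h(T)<f+\xi$, it follows that
\[
\sum_j\big(g_j(\emptyset)-g_j^*\big)\le2\xi,\qquad\sum_j\big(g_j(Z_j)-g_j^*\big)\le2\xi .
\]
All terms of these sums are nonnegative. So for $U\subseteq Z_j$, \eqref{eq:decomp} yields
\[
h(S\cup Z_1\cup\dots\cup Z_{j-1}\cup U)\le g^*-g_j^*+g_j(U)+5\xi .
\]
Let $\hat g_j$ be the maximum of $g_j$ over the prefixes of $\sigma$ restricted to $Z_j$. The left inequality in \eqref{eq:decomp} gives $z(\sigma)\ge g^*-g_j^*+\hat g_j$. Therefore
\begin{equation}\label{eq:box}
h(S\cup Z_1\cup\dots\cup Z_{j-1}\cup U)\le z(\sigma)+5\xi+g_j(U)-\hat g_j .
\end{equation}
It remains to order each box with inner width at most $b$ and with $g_j\le\hat g_j+6\xi$ on all prefixes. If $|Z_j|=1$ or $\hat g_j\le b$, the order $\sigma$ does this.

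\medskip\noindent\emph{Step 4: the remaining boxes.}
Now let $|Z_j|\ge2$ and $\hat g_j>b$, and let $R$ be the row with $Z_j=Z\cap R$. This row is not a single node, so $\nu(Z\cup R)\le\xi^2$. Among the paths that meet $Z_j$, let $x$ be the weight of those that are not rising for $(Z,R)$, and $y$ the weight of those that are not falling. Lemma~\ref{lem:marks} gives $xy\le\nu(Z\cup R)\le\xi^2$. Reversing $\tau$ exchanges $x$ and $y$ and preserves inner widths. So, for this box, we may assume that $x\le\xi$. We order $Z_j$ by $\tau$, which gives inner width at most $b$. We show that $g_j(U)\le b+6\xi$ for every prefix $U$.

The two cuts defined by $S$ and $T$ have capacity less than $f+\xi$, and every path crosses each of them an odd number of times. So the paths that cross a given one more than once weigh at most $\xi/2$. Call a path \emph{good} if it crosses each of the two cuts once, and either avoids $Z_j$ or is rising. The good paths weigh at least $f-2\xi$. Hence they use all but at most $3\xi$ of the capacity of each cut. Let $f^-$ be the weight of the good paths that use an edge from $O^-$ to $Z_j\setminus U$, and $f^+$ the weight of those that use an edge from $U$ to $O^+$. Then
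\begin{equation}\label{eq:good}
g_j(U)\le f^-+w(U,Z_j\setminus U)+f^++6\xi .
\end{equation}

Choose a prefix $Q$ of $\tau$ on $Y$ such that $Q\cap Z_j=U$ and $Q$ contains all south nodes and no north node. A path counted in $f^-$ is rising, so it visits a southwest node, which lies in $Q$. From there it stays among the west nodes until it enters $Z_j\setminus U$, which is outside $Q$. It therefore uses an edge between $Q$ and $Y\setminus Q$ that has a west endpoint and no east endpoint. Similarly, a path counted in $f^+$ leaves $U\subseteq Q$ and then stays among the east nodes until it reaches a northeast node, which is outside $Q$. It uses an edge between $Q$ and $Y\setminus Q$ that has an east endpoint and no west endpoint. The edges between $U$ and $Z_j\setminus U$ form a third class, disjoint from these two. Hence
\[
f^-+w(U,Z_j\setminus U)+f^+\le w(Q,Y\setminus Q)\le b .
\]
By \eqref{eq:good}, $g_j(U)\le b+6\xi\le\hat g_j+6\xi$. Together with \eqref{eq:box}, this completes the proof.
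\end{proof}

\subsection{Merging Plans}

We return to the graph $G$ and the bag $A$. The next lemma adapts an order to a smaller threshold while nearly preserving its width under all earlier deletions.

\begin{lemma}\label{lem:merge}
Let $\eta,a,b$ be as in Lemma~\ref{lem:key}. Let $J\subseteq E$, and let $\sigma,\tau$ be orders of $A$ with $z_{G-J}(\sigma)\le a$ and $z_{G-J}(\tau)\le b$. In polynomial time one can find a plan $(\pi,J')$ with $J'\supseteq J$ such that
\begin{enumerate}
\item[\rm(i)] $z_{G-F}(\pi)\le z_{G-F}(\sigma)+12\eta a$ for every $F\subseteq J$;
\item[\rm(ii)] $z_{G-J'}(\pi)\le b$;
\item[\rm(iii)] $w(J')\le K'(w(J)+a)$, where $K'=\eta^{-O(1/\eta)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the mass of a node be the weight of its edges in $J$. By Lemma~\ref{lem:split}, split $\sigma$ into at most $1+4w(J)/(\eta a)$ intervals, each a single node or of mass at most $\eta a$. Consider an interval $X$ with at least two nodes. In $G-J$, contract $V\setminus A$ and the earlier intervals to $s$, and the later intervals to $t$. Reorder $X$ by Lemma~\ref{lem:key}. Doing this for every such $X$ defines $\pi$.

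The largest cut in $G-J$ met while curing $X$ grows by at most $11\eta a$. The contribution of $J\setminus F$ differs by at most $\eta a$ between any two cuts that agree outside $X$. This proves (i).

The order $\pi$ is now divided into at most $K(1+4w(J)/(\eta a))$ smaller intervals, each of inner width at most $b$ in $G-J$. Let $J'$ consist of $J$ and all edges that meet $A$ and do not lie within one of these intervals. Then (ii) holds. Every edge of $J'\setminus J$ is in the cut of $\pi$ at the start of one of the intervals. By (i), each such cut weighs at most $7a$ in $G-J$. This proves (iii).
\end{proof}

To merge many plans, we select a subsequence along which costs grow and widths shrink geometrically. This kind of selection is familiar from simultaneous approximation; see \citet{GP12}.

\begin{lemma}\label{lem:all}
Let $\eps\in(0,1]$. Given a nonempty finite list of plans, one can find in polynomial time an order $\pi$ with the following property. For every listed plan, of cost $B$ and width $b$, there is a plan $(\pi,J)$ of width at most $(1+\eps)^2b$ and cost at most $\exp(O(\eps^{-2}\log(2/\eps)))\,B$.
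\end{lemma}

\begin{proof}
Put $\eta=\eps^2/24$ and $\Lambda=\max\{3K',2/\eps\}$. For every order $\tau$ that occurs in the list, add the plan $(\tau,\emptyset)$. Let $(\tau_0,\emptyset)$ have the least width $b_0$ among the listed plans of cost $B_0=0$.

Given $b_j$, stop if no listed plan has width less than $b_j/(1+\eps)$. Otherwise let $B_{j+1}$ be the least cost of such a plan. Let $(\tau_{j+1},F_{j+1})$ have the least width $b_{j+1}$ among the listed plans of cost at most $\Lambda B_{j+1}$. Then
\begin{equation}\label{eq:levels}
b_{j+1}<\frac{b_j}{1+\eps},\qquad B_{j+1}>\Lambda B_j,\qquad b_j\le\Lambda B_{j+1}.
\end{equation}
The first two inequalities follow from the definitions. For the third, the order $\tau$ of the plan that defines $B_{j+1}$ satisfies $b_j\le b_0\le z_G(\tau)\le b_j/(1+\eps)+B_{j+1}$. Thus $B_{j+1}\ge\eps b_j/2$.

We construct plans $(\pi_j,J_j)$ of width at most $b_j$ and cost at most $\Lambda^2B_j$, starting from $(\tau_0,\emptyset)$. To obtain the next one, apply Lemma~\ref{lem:merge} with $\sigma=\pi_j$, $\tau=\tau_{j+1}$, $J=J_j\cup F_{j+1}$, $a=b_j$, and $b=b_{j+1}$. By \eqref{eq:levels},
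\[
w(J_{j+1})\le K'\big(\Lambda^2B_j+\Lambda B_{j+1}+b_j\big)\le3K'\Lambda B_{j+1}\le\Lambda^2B_{j+1}.
\]
Let $\pi$ be the last order constructed. The sets $J_j$ increase with $j$, so part (i) applies to $J_j$ at every later step. Hence
\[
z_{G-J_j}(\pi)\le b_j+12\eta\sum_{i\ge j}b_i\le b_j\Big(1+\frac{24\eta}{\eps}\Big)=(1+\eps)b_j .
\]
Given a listed plan of cost $B$ and width $b$, take the largest $j$ with $B_j\le B$. Then $b\ge b_j/(1+\eps)$, by the definition of $B_{j+1}$ or by the stopping rule. So $(\pi,J_j)$ has width at most $(1+\eps)^2b$ and cost at most $\Lambda^2B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:all} to the list of all plans. Given $b$, let $(\tau,\Delta)$ attain $\OPT(b)$, and let $F$ be the set of edges with $\Delta_e\ge\eps w_e/(1+\eps)$. Then $w(F)\le2\OPT(b)/\eps$. Every other edge has $w_e\le(1+\eps)(w_e-\Delta_e)$, so the plan $(\tau,F)$ has width at most $(1+\eps)b$. Hence $\pi$ reaches width $(1+\eps)^3b$ at the claimed cost. Replacing $\eps$ by $\eps/7$ completes the proof.
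\end{proof}

\subsection{Necessity of the Slack}

An order of minimum width in the unmodified network can be a poor basis for network design, however ties are broken.

\begin{theorem}\label{thm:grid}
Let $G$ be the unit-weight grid with $N\ge2$ rows and $3N+3$ columns, and let $A=V$. Then $\delta(A)\le N+1$, and $\OPT(q+1)\le N(3N+3)/q$ for every integer $q\ge1$. However, every order $\sigma$ of width at most $N+1$ satisfies $D(\sigma,b)\ge N(N-b)$ for all $b\ge0$. Consequently, Theorem~\ref{thm:main} requires $C_\eps=\Omega(1/\eps)$, and no constant suffices for $\eps=0$.
\end{theorem}

\begin{proof}
Curing column by column has width at most $N+1$. For the bound on $\OPT$, cut the grid into strips of at most $q$ rows and cure the strips in turn, each column by column.

Let $S$ be a prefix of $\sigma$ with $jN$ nodes, where $N+2\le j\le2N+1$. It splits at most $N+1$ columns, so both $S$ and its complement contain a whole column. Hence every row contains a cut edge, and at most one column is split. Since $N$ divides $|S|$, no column is split. The cut therefore consists of the $N$ edges between two adjacent columns. The $N$ choices of $j$ give nested sets, and hence edge-disjoint cuts. Each must lose weight at least $N-b$.

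If $0\le\eps<1/(N+1)$, an order as in Theorem~\ref{thm:main} has width at most $N+1$, because $\OPT(N+1)=0$ and its width is an integer. At $b=\lfloor N/2\rfloor+1$ it pays $\Omega(N^2)$, while $\OPT(b)=O(N)$.
\end{proof}

\subsection{Extinction of the Epidemic}

The drift argument of \citet{DOT14} turns the width guarantee into a policy with no waiting period. When $b$ is large compared with $d_{\max}\log n$, the policy needs a curing budget only slightly above $b$.

\begin{corollary}\label{cor:sis}
Let $\pi$ be the order of Theorem~\ref{thm:main}, and let $\ell=\lceil3\log_{1+\eps}n\rceil$. Suppose that $r\ge(1+\eps)\big((1+\eps)b+\ell d_{\max}\big)$. After a design of cost at most $C_\eps\OPT(b)$, curing along $\pi$ ends the epidemic by time $t$ with probability at least $1-2k/(\eps rt)-n^{-2}$.
\end{corollary}

\begin{proof}
Apply a design that attains $D(\pi,(1+\eps)b)$. Let $p_i$ be $A$ without the first $i$ nodes of $\pi$. In stage $i=1,\dots,k$, give the whole budget to an infected node outside $p_i$, until there is none. The number $x$ of such nodes starts at $1$. Declare failure if it reaches $\ell+1$.

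While $1\le x\le\ell$, it decreases at rate $r$ and increases at rate at most $(1+\eps)b+\ell d_{\max}\le r/(1+\eps)$. So $(1+\eps)^x$ and $x+\eps rt/2$ are supermartingales during the stage. By optional stopping, the stage fails with probability at most $(1+\eps)^{-\ell}\le n^{-3}$, and it ends or fails after expected time at most $2/(\eps r)$. A union bound over the stages and Markov's inequality give the claim.
\end{proof}

\section{Network Design}\label{sec:design}

In this section we study Problem~\ref{prob:joint} in polynomial time.

\subsection{Algorithm for the Joint Problem}

Let $\lambda(b)=\log_2(2+\min\{k,b/w_{\min}\})$. This is at most $\log_2(2+k)$, and for unit weights it is also at most $\log_2(2+b)$.

\begin{theorem}\label{thm:alg}
Suppose that a polynomial-time algorithm $\mathcal A$ returns, for every bag of at most $k$ nodes, an order whose width is at most $\beta$ times the impedance. For every fixed $\eps\in(0,1]$, there is a randomized polynomial-time algorithm that, with probability at least $1-2^{-n}$, returns an order $\pi$ of $A$ such that
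\[
D\big(\pi,(1+\eps)\beta b\big)\le C'_\eps\,\lambda(b)\,\OPT(b)\qquad\text{for all }b\ge0,
\]
where $C'_\eps=\exp(O(\eps^{-2}\log(2/\eps)))$. It calls $\mathcal A$ only on induced subgraphs of $G$.
\end{theorem}

Once $\pi$ is known, the design for any threshold is found by linear programming. One may take $\beta=O(\log^2k)$ by \citet{YSWPJ22}. For unit weights one may take $\beta=O(\log k)$. Indeed, the $O(\log k)$-approximation of \citet{Ana26} for the cutwidth of $G[A]$ gives an order of width at most $c(A)+O(\log k)\delta(A)$, and $c(A)\le\delta(A)$.

We first treat a single threshold, where the dependence on $\eps$ is mild.

\begin{lemma}\label{lem:single}
Given $b>0$, one can compute in randomized polynomial time a plan of width at most $(1+\eps)\beta b$ and expected cost $O(\lambda(b)/\eps)\,\OPT(b)$.
\end{lemma}

We follow the iterative improvement scheme of \citet{GLLMW19}, which repeatedly partitions the graph so that each part contains little of the current solution. That scheme solves each part exactly, which is not polynomial for large $b$. We replace this step by one call to $\mathcal A$. The partition comes from the next lemma, a variant of known results~\citep{ENRS99,Lee19} that we prove by the rounding of \citet{CKR05}.

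\begin{lemma}\label{lem:part}
Let $L>0$, and let each node $v\in A$ have a mass $\mu(v)$ that is zero or at least $w_{\min}$. Suppose that some partition of $A$ into single nodes and sets of mass at most $L$ cuts weight $\omega$ in $G[A]$. In randomized polynomial time one can find a partition into single nodes and sets of mass at most $2L$ that cuts expected weight at most $\alpha\omega$. Here $\alpha=2+2\ln(2N)$ and $N=\min\{k,1+2L/w_{\min}\}$.
\end{lemma}

\begin{proof}
Nodes of mass greater than $L$ are alone in the given partition, so we make them singletons and remove them. On the other nodes, minimize $\sum w_{uv}x_{uv}$ over pseudometrics $x$ with values in $[0,1]$, subject to $\sum_u\mu(u)(1-x_{uv})\le L$ for all $v$. The given partition yields a feasible solution of this linear program. Every ball of radius $1/2$ has mass at most $2L$. So it contains at most $N$ nodes of positive mass, which we call centers.

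Choose a radius uniformly from $(0,1/2)$ and a uniformly random order of the centers. Assign each node to the first center within that radius. The unassigned nodes have mass zero and form one more part. For an edge $uv$, list the at most $2N$ centers within distance $1/2$ of $\{u,v\}$ by increasing distance. If $uv$ is cut, then for some $i$ the $i$th center reaches exactly one endpoint and precedes the first $i-1$ centers in the random order. This has probability at most $2x_{uv}/i$. Summing over $i$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:single}]
Let $(\tau,\Delta)$ attain $\OPT=\OPT(b)$, and put $b'=(1+\eps)\beta b$. Run $\mathcal A$ on $G$ and $A$. If its order has width at most $b'$, return it with no deletions. Otherwise $(1+\eps)b<\delta(A)\le b+\OPT$, so $\OPT>\eps b$. We then delete all edges leaving $A$, at cost $c(A)\le b+\OPT\le2\OPT/\eps$, and work in $G[A]$.

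Put $L=C_0\lambda(b)b$. In Lemma~\ref{lem:part} we have $\alpha=O(\lambda(b)+\log C_0)$, so a large absolute constant $C_0$ gives $4\alpha b/L\le1/2$. We maintain a plan $(\sigma,F)$ of width at most $b'$ in $G[A]$, starting with all edges deleted. One round consists of the following steps.
\begin{enumerate}
\item Let $\mu(v)$ be the weight of the edges of $F$ at $v$. Partition $A$ by Lemma~\ref{lem:part}, and delete all edges between parts.
\item For each part $X$, run $\mathcal A$ on $G[X]$ with the bag $X$. If its order has width at most $b'$, use this order and restore all edges within $X$. Otherwise call $X$ \emph{bad}, and keep the order $\sigma$ and the deletions $F$ within $X$.
\item Concatenate the orders of the parts.
\end{enumerate}
The new plan $(\sigma',F')$ again has width at most $b'$.

Splitting $\tau$ by Lemma~\ref{lem:split} gives at most $1+4w(F)/L$ intervals, each a single node or of mass at most $L$. After the design $\Delta$, each boundary between them is crossed by weight at most $b$. So Lemma~\ref{lem:part} applies with $\omega\le\OPT+4b\,w(F)/L$.

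If $X$ is bad, the cutwidth of $G[X]$ exceeds $(1+\eps)b$, so $\Delta$ removes more than $\eps b$ within $X$. Hence there are at most $\OPT/(\eps b)$ bad parts. A bad part is not a single node, so the edges of $F$ within it weigh at most $\mu(X)/2\le L$. Therefore
\[
\E\big[w(F')\mid F\big]\le\frac{w(F)}2+\Big(\alpha+\frac L{\eps b}\Big)\OPT .
\]
After $\lceil\log_2(1+w(E)/(\eps b))\rceil$ rounds, the expected cost is at most $\eps b+O(\lambda(b)/\eps)\OPT$. Since $\eps b<\OPT$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Use the thresholds $(1+\eps)^iw_{\min}/2$ for $i=0,1,\dots$, up to the first that exceeds $w(E)$. For each of them, run Lemma~\ref{lem:single} polynomially many times and keep the cheapest plan. By Markov's inequality, with probability at least $1-2^{-n}$ every plan kept costs at most twice the bound of the lemma. Merge these plans by Lemma~\ref{lem:all}.

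For $w_{\min}/2\le b\le w(E)$, round $b$ up to the next threshold. This does not increase $\OPT$ and at most doubles $\lambda$. So $\pi$ reaches width $(1+\eps)^4\beta b$ at the claimed cost. For $b>w(E)$ no design is needed. For $b<w_{\min}/2$, every feasible design removes at least half the weight of every edge that meets $A$, so deleting all these edges costs at most $2\OPT(b)$. Rescaling $\eps$ completes the proof.
\end{proof}

\begin{remark}
The width factor is best possible up to $1+\eps$. An algorithm for Problem~\ref{prob:joint} with any finite cost factor removes nothing when $b\ge\delta(A)$. A geometric search over $b$ then approximates the impedance within $1+\eps$ times its width factor.
\end{remark}

\subsection{Hardness Under an Exact Design Budget}

One might hope to keep the design budget and lose only in the width. The next theorem rules this out unless $\mathrm P=\mathrm{NP}$. Its gap is nearly the largest possible, since every order of a graph of bounded degree has width $O(n)$.

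\begin{theorem}\label{thm:hard}
There are constants $\eps_0>0$ and $b_0$ such that the following problem is NP-hard for every $\eta\in(0,1)$. Given a unit-weight graph of bounded degree, the bag $A=V$, and a budget $B$, distinguish between
\[
\OPT(b_0)\le B\qquad\text{and}\qquad\OPT(n^{1-\eta})>(1+\eps_0)B .
\]
\end{theorem}

The proof is given in Appendix~\ref{app:hard}.

\section{Conclusion}\label{sec:concl}

For a given infected set, the curing order can be fixed before the curing and design budgets are known. The price is a factor $1+\eps$ in width and a constant factor in design cost. In polynomial time, a logarithmic factor in cost suffices to match any approximation ratio for impedance up to $1+\eps$. Under an exact design budget, essentially no approximation is possible.

Three questions remain. The first is the growth of $C_\eps$, which lies between $\Omega(1/\eps)$ and $\exp(O(\eps^{-2}\log(2/\eps)))$. The second is whether the logarithmic cost factor in Theorem~\ref{thm:alg} can be reduced. The third is whether one order of $V$ can serve all budgets and all initial infected sets within constant factors.

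\appendix

\section{Analysis for the Hardness Result}\label{app:hard}

We use two known facts. For a graph $\Gamma$, let $u(\Gamma)$ be the least number of edges left uncut by a bipartition.

First, there is a constant $\gamma>0$ such that, given a $3$-regular graph $\Gamma$ on $n_0$ nodes and an integer $q\in[0,3n_0/2]$, it is NP-hard to distinguish $u(\Gamma)\le q$ from $u(\Gamma)\ge q+\gamma n_0$ \citep{BK99}.

Second, for every $\zeta>0$ there is a degree $d$ with the following property \citep{LPS88}. For some $N$ within a constant factor of any desired size, one can construct in polynomial time a $d$-regular bipartite graph with $N$ nodes on each side such that
\begin{equation}\label{eq:mix}
\Big|e(U,U')-\frac{d|U||U'|}N\Big|\le\zeta d\sqrt{|U||U'|}
\end{equation}
for all sets $U,U'$ on opposite sides. Here $e(U,U')$ counts the edges between them, and \eqref{eq:mix} is the expander mixing lemma.

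\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\Phi$ be the maximum of $\sum_v\ind(v)^2$ over all orientations of $\Gamma$, where $\ind$ denotes in-degree. Call a node mixed if it is neither a source nor a sink. Since $\ind(v)(3-\ind(v))$ is $2$ for mixed nodes and $0$ otherwise, $\sum_v\ind(v)^2$ equals $9n_0/2$ minus twice the number of mixed nodes.

The least number of mixed nodes is $u(\Gamma)$. Indeed, given a bipartition, set aside one endpoint of each uncut edge, and make the other nodes sources or sinks according to their side. Conversely, put the sources and the sinks on opposite sides, and add each mixed node to a side on which it has at most one neighbor so far. Thus $\Phi=9n_0/2-2u(\Gamma)$. With $\Phi_0=9n_0/2-2q$, it is NP-hard to distinguish $\Phi\ge\Phi_0$ from $\Phi\le\Phi_0-2\gamma n_0$.

Put $\zeta=\gamma/45$. Form a graph $H$ by replacing each node of $\Gamma$ by a cloud of $N$ nodes and each edge by a bipartite graph satisfying \eqref{eq:mix}. Let $G$ be the line graph of $H$. It has $n=3dNn_0/2$ nodes, degree $6d-2$, and $|E|=9d^2Nn_0/2-n$ edges. Set
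\[
b_0=9d^2,\qquad B=|E|-\frac{d^2N\Phi_0-n}2\le\frac{9d^2Nn_0}2 .
\]

Suppose that $\Phi\ge\Phi_0$. Orient $H$ according to an optimal orientation of $\Gamma$, and group the edges of $H$ by their heads. The groups are cliques of $G$ with at most $3d$ nodes. Together they contain $(d^2N\Phi-n)/2$ edges of $G$. Deleting all other edges shows that $\OPT(b_0)\le B$.

Now suppose that $\Phi\le\Phi_0-2\gamma n_0$, and consider an order and a design of width at most $b=\gamma\zeta dN/12$. Assume $\zeta N\ge1$, and split the order into intervals of $\lfloor\zeta N\rfloor$ nodes, the last possibly shorter. There are at most $3dn_0/\zeta$ boundaries. So the weight that remains between different intervals is at most $\gamma d^2Nn_0/4$.

Each interval $P$ is a set of edges of $H$, and the number of edges of $G$ within intervals is
\[
\sum_P\sum_{x\in V(H)}\binom{\deg_P(x)}2=\frac12\sum_P\sum_x\deg_P(x)^2-n .
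\]
The edges in $P$ touch at most $\zeta N$ nodes of each cloud. By \eqref{eq:mix}, any set $U$ of touched nodes spans at most $3\zeta d|U|$ edges of $H$. By repeatedly removing a node of least degree, we can therefore orient $P$ with all out-degrees at most $6\zeta d$. Then $\deg_P(x)^2\le\ind_P(x)^2+12\zeta d\deg_P(x)$. These orientations together orient $H$, and
\begin{equation}\label{eq:deg}
\sum_P\deg_P(x)^2\le\ind(x)^2+36\zeta d^2 .
\end{equation}

Let $a(x)=\ind(x)/d\in[0,3]$. For each node $v$ of $\Gamma$, let $a_v$ be the value of $a$ at an independent, uniformly random node of its cloud. Summing $a$ over the heads of all edges gives
\[
\sum_xa(x)^2\le\frac1d\sum_{xy\in E(H)}\max\{a(x),a(y)\}\le N\sum_{vv'\in E(\Gamma)}\big(\E\max\{a_v,a_{v'}\}+3\zeta\big).
\]
The second inequality follows by applying \eqref{eq:mix} to the sets $\{a\le\theta\}$ in adjacent clouds and integrating over $\theta\in[0,3]$. We also have $\sum_xa(x)^2=N\,\E\sum_va_v^2$. Subtracting this identity from twice the inequality gives
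\[
\sum_xa(x)^2\le N\,\E\Big[2\sum_{vv'\in E(\Gamma)}\max\{a_v,a_{v'}\}-\sum_va_v^2\Big]+9\zeta Nn_0 .
\]
For fixed values $a_v$, orient each edge of $\Gamma$ toward an endpoint with the larger value. The expression in brackets is then $\sum_v(2\,\ind(v)a_v-a_v^2)\le\sum_v\ind(v)^2\le\Phi$. With \eqref{eq:deg}, we obtain
\[
\sum_P\sum_x\deg_P(x)^2\le d^2N(\Phi+45\zeta n_0)\le d^2N(\Phi_0-\gamma n_0).
\]
So the total weight that remains in $G$ is at most $d^2N\Phi_0/2-n-\gamma d^2Nn_0/4$. The design therefore costs at least $B+\gamma d^2Nn_0/4\ge(1+\gamma/18)B$.

Take $\eps_0=\gamma/19$. Finally, choose $N$ of the order of a sufficiently large fixed power of $n_0$, so that $b\ge n^{1-\eta}$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Agrawal and Fineman(2014)]{AF14}
K.~Agrawal and J.~T. Fineman. Brief announcement: Cache-oblivious scheduling of streaming applications. In \emph{SPAA}, 2014.

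\bibitem[Anand(2026)]{Ana26}
A.~Anand. Greedy region growing: Improved approximations for cutwidth, pathwidth, flow-expander decomposition, and more. arXiv:2610.17237, 2026.

\bibitem[Bansal et~al.(2024)]{BKS24}
N.~Bansal, D.~Katzelnick, and R.~Schwartz. On approximating cutwidth and pathwidth. In \emph{FOCS}, 2024.

\bibitem[Bansal et~al.(2017)]{BRU17}
N.~Bansal, D.~Reichman, and S.~W. Umboh. LP-based robust algorithms for noisy minor-free and bounded treewidth graphs. In \emph{SODA}, 2017.

\bibitem[Berman and Karpinski(1999)]{BK99}
P.~Berman and M.~Karpinski. On some tighter inapproximability results. In \emph{ICALP}, 1999.

\bibitem[C\u{a}linescu et~al.(2005)]{CKR05}
G.~C\u{a}linescu, H.~Karloff, and Y.~Rabani. Approximation algorithms for the 0-extension problem. \emph{SIAM Journal on Computing}, 34(2), 2005.

\bibitem[Drakopoulos et~al.(2014)]{DOT14}
K.~Drakopoulos, A.~Ozdaglar, and J.~N. Tsitsiklis. An efficient curing policy for epidemics on graphs. \emph{IEEE Transactions on Network Science and Engineering}, 1(2), 2014.

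\bibitem[Drakopoulos et~al.(2017)]{DOT17}
K.~Drakopoulos, A.~Ozdaglar, and J.~N. Tsitsiklis. When is a network epidemic hard to eliminate? \emph{Mathematics of Operations Research}, 42(1), 2017.

\bibitem[Even et~al.(1999)]{ENRS99}
G.~Even, J.~Naor, S.~Rao, and B.~Schieber. Fast approximate graph partitioning algorithms. \emph{SIAM Journal on Computing}, 28(6), 1999.

\bibitem[Frigo et~al.(1999)]{FLPR99}
M.~Frigo, C.~E. Leiserson, H.~Prokop, and S.~Ramachandran. Cache-oblivious algorithms. In \emph{FOCS}, 1999.

\bibitem[Ganesh et~al.(2005)]{GMT05}
A.~Ganesh, L.~Massouli\'e, and D.~Towsley. The effect of network topology on the spread of epidemics. In \emph{INFOCOM}, 2005.

\bibitem[Giannopoulou et~al.(2019)]{GPRTW19}
A.~C. Giannopoulou, M.~Pilipczuk, J.-F. Raymond, D.~M. Thilikos, and M.~Wrochna. Cutwidth: Obstructions and algorithmic aspects. \emph{Algorithmica}, 81, 2019.

\bibitem[Giannopoulou et~al.(2021)]{GPRTW21}
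A.~C. Giannopoulou, M.~Pilipczuk, J.-F. Raymond, D.~M. Thilikos, and M.~Wrochna. Linear kernels for edge deletion problems to immersion-closed graph classes. \emph{SIAM Journal on Discrete Mathematics}, 35(1), 2021.

\bibitem[Goel and Post(2012)]{GP12}
A.~Goel and I.~Post. One tree suffices: A simultaneous $O(1)$-approximation for single-sink buy-at-bulk. \emph{Theory of Computing}, 8, 2012.

\bibitem[Gupta et~al.(2019)]{GLLMW19}
A.~Gupta, E.~Lee, J.~Li, P.~Manurangsi, and M.~W{\l}odarczyk. Losing treewidth by separating subsets. In \emph{SODA}, 2019.

\bibitem[Gy\'arf\'as and Lehel(1970)]{GL70}
A.~Gy\'arf\'as and J.~Lehel. A Helly-type problem in trees. In \emph{Combinatorial Theory and its Applications}. North-Holland, 1970.

\bibitem[Lee(2019)]{Lee19}
E.~Lee. Partitioning a graph into small pieces with applications to path transversal. \emph{Mathematical Programming}, 177, 2019.

\bibitem[Leighton and Rao(1999)]{LR99}
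T.~Leighton and S.~Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{Journal of the ACM}, 46(6), 1999.

\bibitem[Lubotzky et~al.(1988)]{LPS88}
A.~Lubotzky, R.~Phillips, and P.~Sarnak. Ramanujan graphs. \emph{Combinatorica}, 8(3), 1988.

\bibitem[Scaman et~al.(2014)]{SKV14}
K.~Scaman, A.~Kalogeratos, and N.~Vayatis. What makes a good plan? An efficient planning approach to control diffusion processes in networks. arXiv:1407.4760, 2014.

\bibitem[Yi et~al.(2022)]{YSWPJ22}
Y.~Yi, L.~Shan, S.~Wang, P.~E. Par\'e, and K.~H. Johansson. Dynamic curing and network design in SIS epidemic processes. arXiv:2211.06028, 2022.

\end{thebibliography}

\end{document}
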